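# MixFlow convergence: an elementary proof via the filling scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the convergence theorem for mixed variational flows (MixFlows) of Xu, Chen and Campbell. The theorem states that if a map is measure-preserving and ergodic for a target distribution, then the averaged pushforwards of any reference dominated by the target converge to the target in total variation. We apply the classical filling scheme to the difference of the two densities. First, we bound the MixFlow error in terms of the mass that the scheme leaves unmatched. We then show that this mass tends to zero, because almost every orbit visits any given set of positive probability. The argument uses dominated convergence, and needs no ergodic theorem, maximal inequality, or functional analysis. The map need not be invertible, and the density ratio need not be bounded.

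## 1 Introduction

Variational inference approximates a target distribution $\pi$ by one that is easy to sample from and evaluate. For most variational families, further computation does not remove the approximation error. The MixFlows of Xu, Chen and Campbell (2023) are an exception. A MixFlow averages the pushforwards of a reference $q_0$ under the first $N$ iterates of a map $T$. The main theorem of that work (Theorem 4.2, which subsumes their Theorem 4.1) says that the average converges to $\pi$ in total variation whenever $q_0\ll\pi$ and $T$ is measure-preserving and ergodic for $\pi$.

The existing proofs in the MixFlow literature leave the main work to an ergodic theorem. The original one obtains setwise convergence from Birkhoff's theorem, and upgrades it using $L^1$–$L^\infty$ duality and mean ergodic theory in Banach spaces. Xu and Campbell (2025, Theorem 4.1) gave a shorter proof for diffeomorphisms. They write the MixFlow density as an average along backward orbits, and then apply Birkhoff's theorem and Scheffé's lemma.

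**The contribution** of this note is a direct proof of the full theorem. We repeatedly pull the unmatched target mass back one step along the flow, and cancel it against any unmatched reference mass that it meets. Let $r_k$ be the mass left after $k$ rounds. A telescoping sum bounds the error of the length-$N$ MixFlow by $r_k+k/N$ (Proposition 4.1). Under ergodicity $r_k\to0$, because a set of positive probability on which reference mass survived forever would absorb all of the target mass (Proposition 4.2). Each step takes one paragraph, and the two together prove the theorem.

**Related work.** The cancellation procedure is the *filling scheme* of Chacon and Ornstein (1960). The closest earlier arguments are its applications to pointwise ergodic theorems. Hopf (1960, Basic Lemma 1) uses it to reduce the negative part of a function by adding a coboundary, which here means a function $g\circ T-g$. Neveu (1979) uses it to prove the pointwise theorem without a maximal inequality, and Derriennic (2010) develops that approach for probability-preserving maps. Rost (1971) uses it to carry one distribution to another by stopping a Markov process. Proposition 4.2 belongs to this theory, and we do not claim its statement as new.

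The observation that coboundaries disappear under averaging underlies the proof of the mean ergodic theorem by Riesz (1938). Quantitative relatives of Proposition 4.1 include the shift-coupling inequality (see Aldous and Thorisson, 1993) and the coboundary estimates of Adams and Rosenblatt (2023). What this note adds is an arrangement of these ideas that reaches total variation convergence directly, with no pointwise theorem, transfer operator, or truncation. Section 4.2 compares it with the other routes, including the textbook ones.

## 2 Background

### 2.1 Mixed variational flows

Let $(\mathcal X,\mathcal B,\pi)$ be any probability space and let $T:\mathcal X\to\mathcal X$ be measurable. The pushforward of a distribution $q$ is $Tq(B)=q(T^{-1}B)$. The MixFlow of length $N\ge1$ with reference distribution $q_0$ is

$$
q_N=\frac1N\sum_{n=0}^{N-1}T^nq_0 .
$$

Its total variation error is

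$$
\mathrm D_{\mathrm{TV}}(q_N,\pi)=\sup_{B\in\mathcal B}|\pi(B)-q_N(B)|=\sup_{B\in\mathcal B}\big(\pi(B)-q_N(B)\big),
$$

where the second equality follows by taking complements. In applications $T$ depends on a tuning parameter. The results hold for each value of that parameter separately, so we omit it.

### 2.2 Measure-preserving and ergodic maps

**Definition 2.1.** The map $T$ is *measure-preserving* for $\pi$ if $T\pi=\pi$. Equivalently, $\int g\circ T\,\mathrm d\pi=\int g\,\mathrm d\pi$ for all integrable $g$.

**Definition 2.2.** The map $T$ is *ergodic* for $\pi$ if every measurable set $I$ with $T^{-1}I=I$ has $\pi(I)\in\{0,1\}$.

Definition 2.2 is the usual one. Xu et al. (2023), working in $\mathbb R^d$, write $T(I)=I$ in place of $T^{-1}I=I$. Their condition implies ours, so the results below cover both readings. For surjective $T$ this is immediate, since $T^{-1}I=I$ gives $T(I)=I$. Appendix B checks the remaining case.

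We use ergodicity only through the following standard fact, whose short proof is included in Appendix A.

**Lemma 2.3.** *If $T$ is measure-preserving and ergodic for $\pi$ and $\pi(A)>0$, then for $\pi$-almost every $x$ there is an $n\ge0$ with $T^nx\in A$.*

## 3 The filling scheme

This section sets up the one construction that the proof needs. Assume that $T$ is measure-preserving for $\pi$ and that $q_0\ll\pi$. Fix a finite, nonnegative version of the density $\mathrm dq_0/\mathrm d\pi$. Writing $h^\pm=\max(\pm h,0)$, define

$$
h_0=1-\frac{\mathrm dq_0}{\mathrm d\pi},\qquad h_{k+1}=h_k^+\circ T-h_k^- . \tag{1}
$$

The positive part $h_k^+$ is the unmatched target mass, which moves. The negative part $h_k^-$ is the unmatched reference mass, which stays in place. For example, let $\pi$ be uniform on $\{0,1,2\}$, let $Tx=x+1 \bmod 3$, and let $q_0=\delta_0$. Then the scheme runs

$$
(-2,1,1)\ \to\ (-1,1,0)\ \to\ (0,0,0).
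$$

For $a,b\ge0$ we have $(a-b)^+\le a$ and $(a-b)^-\le b$. Hence, at every point,

$$
h_{k+1}^+\le h_k^+\circ T,\qquad h_{k+1}^-\le h_k^- . \tag{2}
$$

In particular $h_k^+\le1$ and $h_k^-\le h_0^-$, so each $h_k$ is integrable. Measure preservation gives $\int h_{k+1}\,\mathrm d\pi=\int h_k\,\mathrm d\pi$, and $\int h_0\,\mathrm d\pi=0$. The two parts therefore have the same integral, which we call the *unmatched mass*:

$$
r_k=\int h_k^+\,\mathrm d\pi=\int h_k^-\,\mathrm d\pi . \tag{3}
$$

## 4 Guarantees for MixFlows

In this section we derive convergence from two statements about the unmatched mass. The proofs are in Appendix A.

### 4.1 Convergence in total variation

The first statement says that each round of the scheme costs at most $1/N$ after averaging. It does not require ergodicity.

**Proposition 4.1.** *If $T$ is measure-preserving for $\pi$ and $q_0\ll\pi$, then for all $N\ge1$ and $k\ge0$,*

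$$
\mathrm D_{\mathrm{TV}}(q_N,\pi)\le r_k+\frac kN .
$$

The second says that an ergodic map matches all of the mass in the limit.

**Proposition 4.2.** *If $T$ is measure-preserving and ergodic for $\pi$ and $q_0\ll\pi$, then $r_k\to0$.*

Letting $N\to\infty$ and then $k\to\infty$ gives the main theorem.

**Theorem 4.3** (Xu et al., 2023, Theorems 4.1 and 4.2). *If $T$ is measure-preserving and ergodic for $\pi$, then $\mathrm D_{\mathrm{TV}}(q_N,\pi)\to0$ for every reference distribution $q_0\ll\pi$. In particular $q_N\to\pi$ setwise, and also weakly when $\mathcal X\subseteq\mathbb R^d$.*

### 4.2 Discussion

For invertible $T$, Theorem 4.3 is the $L^1$ mean ergodic theorem for the ergodic map $T^{-1}$ in different notation. A proof that quotes an ergodic theorem has therefore quoted the difficulty, and a comparison must count what each route imports. The table lists the routes known to us. The third and fourth are the standard proofs of mean ergodic theorems (see Eisner et al., 2015, Chapter 8), specialized to this setting.

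| Route | Main imported results | Further steps |
|---|---|---|
| Xu et al. (2023) | Birkhoff's theorem; mean ergodic theorem in Banach spaces | Setwise convergence; $L^1$–$L^\infty$ duality; identification of the limit |
| Xu and Campbell (2025), for diffeomorphisms | Birkhoff's theorem | Pushforward density formula; Scheffé's lemma |
| Hilbert space | Completeness of $L^2$; projection theorem | Adjoint operator; invariant functions are constant; telescoping; approximation of $L^1$ by $L^2$ |
| Duality | $L^1$–$L^\infty$ duality; Hahn–Banach or weak-\* compactness | Invariant functions are constant; telescoping |
| This note | Dominated convergence | Recursion (1); Lemma 2.3; telescoping |

The functional-analytic routes are also brief once their imported theorems are granted. Here an explicit recursion does the work of those theorems. Birkhoff's theorem has short elementary proofs too (Garsia, 1965; Keane and Petersen, 2006). Using one of them means proving a maximal inequality, deducing pointwise convergence, and then converting it into a statement about $q_N$. The present proof has none of these stages. In exchange, it does not give the almost-everywhere convergence of densities that Xu and Campbell obtain, which is not part of the original theorem.

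Two choices in (1) keep the proof short. First, mass moves *against* the flow. This is composition with $T$, so no inverse or adjoint is needed, and (2) holds pointwise. Second, the mass that moves is the *target's*. Its density is at most $1$, and the possibly unbounded reference density only decreases in place. Both parts are thus dominated from the start, and no truncation is needed.

## 5 Conclusion

For an ergodic measure-preserving map and a dominated reference, the total variation convergence of MixFlows follows from one recursion, one telescoping sum, and dominated convergence. The proof does not supply a rate, since it does not say how quickly $r_k$ decays. Any estimate of $r_k$ for a particular map and reference would give one through Proposition 4.1.

## A Proofs

**Proof of Lemma 2.3.** Let $I=\bigcap_m\bigcup_{n\ge m}T^{-n}A$ be the set of points that visit $A$ infinitely often. Then $T^{-1}I=I$. The unions decrease in $m$ and each has probability at least $\pi(A)$, so $\pi(I)\ge\pi(A)>0$. By ergodicity, $\pi(I)=1$. ∎

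**Proof of Proposition 4.1.** Fix $B\in\mathcal B$ and let $\phi=\frac1N\sum_{n=0}^{N-1}\mathbf 1_B\circ T^n$. Then

$$
0\le\phi\le1,\qquad \phi\circ T-\phi=\frac{\mathbf 1_B\circ T^N-\mathbf 1_B}{N}\le\frac1N,\qquad \pi(B)-q_N(B)=\int\phi\,h_0\,\mathrm d\pi .
$$

By (1), $h_j-h_{j+1}=h_j^+-h_j^+\circ T$. Applying measure preservation to $\phi h_j^+$ and using $0\le h_j^+\le1$ gives

$$
\int\phi\,(h_j-h_{j+1})\,\mathrm d\pi=\int(\phi\circ T-\phi)\,(h_j^+\circ T)\,\mathrm d\pi\le\frac1N .
$$

Summing over $0\le j<k$ yields

$$
\pi(B)-q_N(B)\le\int\phi\,h_k\,\mathrm d\pi+\frac kN\le r_k+\frac kN .
$$

The right-hand side does not depend on $B$. ∎

**Proof of Proposition 4.2.** By (2), $h_k^-$ decreases pointwise. Let $A=\{x:\lim_k h_k^-(x)>0\}$. If $\pi(A)=0$, then $r_k=\int h_k^-\,\mathrm d\pi\to0$ by dominated convergence. Otherwise, by Lemma 2.3, almost every $x$ has $T^nx\in A$ for some $n$. Every $h_j$ is negative on $A$, so applying (2) $n$ times gives

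$$
h_k^+(x)\le h_{k-n}^+(T^nx)=0\qquad\text{for all }k\ge n .
$$

Thus $h_k^+\to0$ almost everywhere. Since $h_k^+\le1$, dominated convergence gives $r_k=\int h_k^+\,\mathrm d\pi\to0$. ∎

**Proof of Theorem 4.3.** By Proposition 4.1, $\limsup_N\mathrm D_{\mathrm{TV}}(q_N,\pi)\le r_k$ for every $k$. By Proposition 4.2, $r_k\to0$. Setwise and weak convergence follow because $|\int g\,\mathrm dq_N-\int g\,\mathrm d\pi|\le2\sup|g|\cdot\mathrm D_{\mathrm{TV}}(q_N,\pi)$ for every bounded measurable $g$. ∎

## B The forward-image definition of ergodicity

This appendix only reconciles two definitions. It is needed when $T$ is not surjective and the definition of Xu et al. (2023) is read literally. The same step is implicit in their proof, which applies the usual Birkhoff theorem under that definition.

We use Lusin's theorem (Cohn, 2013, Section 7.4) in the following form. Let $\pi$ be a distribution with a Lebesgue density, let $I\subseteq\mathbb R^d$ and $T:I\to\mathbb R^d$ be measurable, and let $\delta>0$. Then there is a compact $K\subseteq I$ such that $\pi(I\setminus K)<\delta$ and $T|_K$ is continuous. The argument below is the familiar compactness construction of two-sided orbits.

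**Proposition B.1.** *Let $\mathcal X\subseteq\mathbb R^d$ be measurable, let $\pi$ have a Lebesgue density, and let $T$ be measure-preserving for $\pi$. If every measurable $C$ with $T(C)=C$ has $\pi(C)\in\{0,1\}$, then $T$ is ergodic in the sense of Definition 2.2.*

**Proof.** Suppose that $T^{-1}I=I$ and $\pi(I)>0$. It suffices to find a measurable $C\subseteq I$ with $T(C)=C$ and $\pi(C)>0$, since then $\pi(I)\ge\pi(C)=1$.

By Lusin's theorem, choose compact sets $K_n\subseteq I$ for $n\in\mathbb Z$ such that each $T|_{K_n}$ is continuous and

$$
c=\pi(I)-\sum_{n\in\mathbb Z}\pi(I\setminus K_n)>0 .
$$

Each $K_n$ is then nonempty. The sets

$$
\Omega_j=\Big\{\omega\in\prod_{n\in\mathbb Z}K_n:\ T\omega_n=\omega_{n+1}\text{ for }-j\le n<j\Big\},\qquad j\ge0,
$$

are compact and decreasing. Let $C_n$ be the projection of $\bigcap_j\Omega_j$ onto coordinate $n$. Each $C_n$ is compact and $T(C_n)=C_{n+1}$. Hence $C=\bigcup_{n\in\mathbb Z}C_n$ is a measurable subset of $I$ with $T(C)=C$.

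It remains to show that $\pi(C_0)>0$. Let $D_j$ be the projection of $\Omega_j$ onto coordinate $0$. The $D_j$ are compact and decrease to $C_0$. Indeed, if $y$ lies in all of them, then the nested nonempty compact sets $\{\omega\in\Omega_j:\omega_0=y\}$ have a common point.

Now let $G_j=\bigcap_{|n|\le j}T^{-(n+j)}K_n$. The set $T^{-(n+j)}K_n$ lies in $I$ and has probability $\pi(K_n)$, so $\pi(G_j)\ge c$. For $x\in G_j$, put $\omega_n=T^{n+j}x$ when $|n|\le j$, and choose $\omega_n\in K_n$ arbitrarily otherwise. This gives a point of $\Omega_j$, so $T^jx\in D_j$. Therefore

$$
\pi(D_j)=\pi(T^{-j}D_j)\ge\pi(G_j)\ge c
$$

for every $j$, and $\pi(C_0)\ge c>0$. ∎
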